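# Stability of the Continuity Equation Under Non-Resonant Velocity Inputs: The Half-Derivative Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known logarithmic stability estimates for the 1-D continuity equation measure the velocity input by its spatial derivative. We ask how much of this derivative is needed when the disturbances of the velocity do not travel with the medium. For velocities with values in a fixed compact positive interval, we show that only the resonant part of the derivative has to be bounded. The rest enters through a space-time Hölder norm of any exponent above $1/2$, and the exponent $1/2$ fails. For velocities that are functions of finitely many non-resonant travelling waves, we determine exactly which Sobolev exponents in $[0,1)$ for the wave profiles give a logarithmic $L^p$ estimate, with the initial condition measured in the sup norm. As an application, every subsonic $C^\alpha$ solution of the linear wave equation, in any dimension, has a bi-Lipschitz flow if $\alpha>1/2$. For every $\alpha<1/2$, its trajectories can be non-unique.

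## 1. Introduction

A density $\rho>0$ that is carried by a velocity field $v$ obeys the continuity equation

$$\partial_t\rho+\partial_x(\rho v)=0. \tag{1.1}$$

Karafyllis and Krstic [1] treated $v$ as an input. They obtained estimates of Input-to-State Stability (ISS) type, in which the $L^p$ norms of $\ln(\rho/\rho_s)$, for a set point $\rho_s$, are bounded in terms of the initial condition, the inlet disturbance and $\partial_xv$. A ripple of amplitude $\varepsilon$ and wave number $k$ thus counts as an input of size $\varepsilon k$.

This is the right size for a ripple that travels with the medium, because such a ripple keeps compressing the same particles. In gas flow, shallow water and traffic, however, velocity disturbances typically travel at other speeds. We call such disturbances non-resonant, and we ask: *how many derivatives of a non-resonant velocity input are needed for stability?*

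The two special cases discussed in [1] suggest that none is needed. A time-invariant velocity produces a density proportional to $1/v$, and a spatially uniform velocity produces no compression. We show that the sum of two such velocities needs half a derivative, and that the threshold does not rise further for general non-resonant inputs.

- For an arbitrary velocity in a fixed compact positive interval, $\partial_xv$ can be replaced in the sup norm estimate by its resonant part, at the cost of a $C^\alpha$ norm with $\alpha>1/2$. This is false for $\alpha=1/2$ (Theorem 2.1).
- For finitely many non-resonant travelling waves, with profiles measured in $L^\infty\cap H^{\beta_i}$ and $0\le\beta_i<1$, an $L^p$ estimate with $p<\infty$ holds if and only if $\beta_i+\beta_j\ge1$ for every coupled pair of waves. Coupling is decided by an explicit formula. For $p=\infty$ one must also exclude coupled pairs with $\beta_i=\beta_j=1/2$ (Theorem 2.3).
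- The same threshold governs the uniqueness of trajectories in a subsonic linear sound field (Theorem 3.1).

It is known that transversality can replace Lipschitz continuity. The criteria in [2,3,4] require bounded variation along transversal curves, or Lipschitz or nearly Lipschitz behavior in all directions but one. They do not cover $f(x)+g(t)$ with Hölder $f$ and $g$. When $v$ is a function of one solution of a scalar conservation law, uniqueness of trajectories was proved in [5], and density bounds at the critical regularity $BV^{1/3}$ were proved in [6]. The latter is the closest result to ours. Its threshold comes from shocks of one wave family, whereas ours comes from the interaction of two families.

Several of our tools are borrowed. The gap between wave speed and particle speed is exploited in kinetic theory [7,8,9]. Our dyadic summation is Young's [10]. Its nonlinear form is used in [11,12] for differential equations in which the averaging is supplied by noise or by a random field. Our uncoupled case is Tsarev's semi-Hamiltonian condition [13]. The counterexamples are related to the three-wave resonances of [14] and to the oscillatory controls of [15]. To our knowledge, the thresholds obtained here are new.

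Section 2 states the stability estimates and Section 3 treats sound waves. Section 4 contains the proofs, and Section 5 lists what remains open.

**Notation:**

* $w[t]$ is the profile $x\mapsto w(t,x)$, and $\|\cdot\|_p$ is the norm of $L^p(0,1)$. Norms written $\|\cdot\|_{L^\infty}$ and $\|\cdot\|_{C^\alpha}$ are taken over all of space-time. The $C^\alpha$ norm is the sup norm plus the Hölder seminorm.

* For an interval $J$ we set $[f]_{0,J}=0$ and
$$[f]_{\beta,J}^2=\iint_{J^2}\frac{|f(\zeta_1)-f(\zeta_2)|^2}{|\zeta_1-\zeta_2|^{1+2\beta}}\,d\zeta_1d\zeta_2,\qquad 0<\beta<1.$$

* The *resonant cone* of a compact convex set $K\subset\mathbb R^d$ is
$$\Gamma_K=\{(\tau,\xi)\in\mathbb R^{1+d}:\ \tau+\eta\cdot\xi=0\text{ for some }\eta\in K\}.$$
A *$K$-filter* is an even function $\chi\in C^\infty(\mathbb R^{1+d};[0,1])$ that equals $1$ on a neighborhood of $\Gamma_K$ and is homogeneous of degree zero outside the unit ball. Its Fourier multiplier in $(t,x)$ is denoted by $\chi(D)$.

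* $C$ and $c$ are positive constants that may change from line to line.

## 2. Stability Estimates for Non-Resonant Velocities

Fix $\rho_s>0$ and $0<v_-<v_s<v_+$. The system under study is

$$\partial_t\rho+\partial_x(\rho v)=0,\qquad t\ge0,\ x\in[0,1], \tag{2.1}$$

$$\rho(t,0)=\rho_s\exp(b(t)),\qquad \rho(0,x)=\rho_0(x). \tag{2.2}$$

The data $\rho_0>0$, $b$ and $v$ are of class $C^1$, with $v_-\le v\le v_+$, and satisfy

$$\rho_0(0)=\rho_se^{b(0)},\qquad \dot b(0)+v(0,0)\frac{\rho_0'(0)}{\rho_0(0)}+\partial_xv(0,0)=0.$$

By [1, Theorem 2.1], there is a unique positive $C^1$ solution. We write $w=\ln(\rho/\rho_s)$, $r=1/v_-$ and

$$E(t)=h(t-r)\|w[0]\|_\infty+\max_{\max(0,t-r)\le\sigma\le t}|b(\sigma)|,$$

where $h$ is the indicator function of $(-\infty,0)$.

**Theorem 2.1:** *Let $K=[v_-,v_+]$ and let $\chi$ be a $K$-filter.*

*(i) For every $\alpha\in(1/2,1)$ there is $C=C(K,\chi,\alpha)$ with the following property. If $v\in C^1(\mathbb R^2;K)$, $R=\|v-v_s\|_{C^\alpha}<\infty$ and $\chi(D)\partial_xv\in L^\infty$, then*

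$$\|w[t]\|_\infty\le E(t)+r\,\|\chi(D)\partial_xv\|_{L^\infty}+C(R+R^2),\qquad t\ge0. \tag{2.3}$$

*(ii) Suppose that $\chi(0,\xi)=0$ for $|\xi|\ge1$. For every $\varepsilon>0$ there are $C^1$ velocities $v_n=v_s+f_n(x)+g_n(t)$ with values in $K$ such that*

$$\|v_n-v_s\|_{C^{1/2}}+\|\chi(D)\partial_xv_n\|_{L^\infty}\le\varepsilon,$$

*while the corresponding solutions with $b=0$ satisfy $\|w_n[r]\|_\infty\to\infty$.*

**Remark 2.2:** **(a)** The cone $\Gamma_K$ consists of the frequencies of waves whose speed lies in $K$. Outside the unit ball, a filter can be supported in any prescribed conic neighborhood of $\Gamma_K$. In particular, filters as in (ii) exist. If $v$ is given only on $\mathbb R_+\times[0,1]$, any admissible extension can be used in (2.3).

**(b)** The filtered term cannot be dropped for any $\alpha<1$. For $v=v_s+\varepsilon\sin(k(x-v_st))$, the lines $x-v_st\in(2\pi/k)\mathbb Z$ are characteristics on which $\partial_xv=\varepsilon k$. With $b=0$ we get $\|w[r]\|_\infty\ge\varepsilon(k-2\pi)/v_s$, whereas $R=O(\varepsilon k^\alpha)$.

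For finitely many waves the question can be answered exactly. Let $Q=[-1,1]^N$, $V\in C^2(Q;[v_-,v_+])$ and $\phi_i(t,x)=\tau_it+\xi_ix$. Consider

$$v(t,x)=V\big(u_1(\phi_1(t,x)),\dots,u_N(\phi_N(t,x))\big), \tag{2.4}$$

where the profiles $u_i\in C^1(\mathbb R;[-1,1])$ are the inputs. Standing profiles ($\tau_i=0$) and spatially uniform signals ($\xi_i=0$) are allowed. Non-resonance means that

$$\lambda_i(y):=\tau_i+\xi_iV(y)\ne0\qquad\text{for all }y\in Q,\ i=1,\dots,N. \tag{2.5}$$

With $\nu_i=\xi_i/\lambda_i$ and $\partial_i=\partial/\partial y_i$, define

$$\kappa_{ij}=(\nu_j-\nu_i)\big(\partial_i\partial_jV-(\nu_i+\nu_j)\,\partial_iV\,\partial_jV\big). \tag{2.6}$$

The waves $i$ and $j$ are called *coupled* if $\kappa_{ij}$ is not identically zero on $Q$. Given exponents $\beta_i$, we measure the input by

$$R(t)=\sum_{i=1}^N\Big(\max_{J_i}|u_i|+[u_i]_{\beta_i,J_i}\Big),\qquad J_i=\phi_i([t-r,t]\times[0,1]).$$

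**Theorem 2.3:** *Assume (2.5), and let $p\in[1,\infty]$ and $\beta_1,\dots,\beta_N\in[0,1)$. The following statements about (2.1), (2.2), (2.4) are equivalent.*

*(a) There is $C$ such that all solutions satisfy*

$$\|w[t]\|_p\le E(t)+C\big(R(t)+R(t)^2\big),\qquad t\ge0. \tag{2.7}$$

*(b) There is a non-decreasing $\psi:\mathbb R_+\to\mathbb R_+$ such that all solutions satisfy $\|w[t]\|_p\le E(t)+\psi(R(t))$ for $t\ge0$.*

*(c) Every coupled pair satisfies $\beta_i+\beta_j\ge1$. In addition, if $p=\infty$, no coupled pair has $\beta_i=\beta_j=1/2$.*

*If (c) fails, there are inputs that converge to a constant in the norm $R(r)$ and for which $\|w[r]\|_p\to\infty$, with $b=0$.*

**Remark 2.4:** **(a)** Waves of equal speed are never coupled. If no pair is coupled, we may take all $\beta_i=0$, and (2.7) is an ISS estimate with respect to the amplitudes alone.

**(b)** If some pair is coupled and all profiles are measured in $L^\infty\cap H^\beta$, the exact condition is $\beta\ge1/2$ for $p<\infty$ and $\beta>1/2$ for $p=\infty$.

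**(c)** Let $\phi_1=x$ and $\phi_2=t$, as in a production line whose speed depends on the stage and on a common signal. Then $\kappa_{12}=-\partial_1\partial_2\ln V$. The amplitudes suffice exactly when $V$ is a product $V_1(y_1)V_2(y_2)$.

**(d)** The quadratic growth in (2.7) cannot be improved if some coupled pair has $\beta_i+\beta_j=1$; see (4.13).

The proofs rest on three observations:

- For a frozen particle speed, the non-resonant part of $\partial_xv$ is the derivative along the motion of a function that is as regular as $v$.
- For (2.4), the change of $w$ along a characteristic is a line integral in $Q$, and it is therefore governed by areas.
- Two coupled waves can lock in phase, so that an area of fixed sign accumulates on a fixed fraction of the interval $[0,1]$.

## 3. Transport by Sound Waves

In linear acoustics the velocity field $v:\mathbb R^{1+d}\to\mathbb R^d$ satisfies

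$$\partial_t^2v=c_0^2\,\Delta v \tag{3.1}$$

in the sense of distributions, where $c_0>0$ is the speed of sound. The field is *subsonic* if $\sup|v|<c_0$. Particles move according to

$$\dot\gamma(t)=v(t,\gamma(t)). \tag{3.2}$$

If $v$ is only Hölder continuous, neither its gradient nor its divergence need be a function.

**Theorem 3.1:** *(i) Let $\alpha\in(1/2,1)$ and let $v\in C^\alpha(\mathbb R^{1+d};\mathbb R^d)$ be a subsonic solution of (3.1). There is $M$ such that any two solutions of (3.2) satisfy*

$$|\gamma_1(t)-\gamma_2(t)|\le2e^{M|t-\sigma|}\,|\gamma_1(\sigma)-\gamma_2(\sigma)|,\qquad t,\sigma\in\mathbb R. \tag{3.3}$$

*(ii) For every $\alpha\in(0,1/2)$ there is a positive subsonic solution $v\in C^\alpha(\mathbb R^2)$ of (3.1) for which (3.2) has two different solutions with $\gamma(0)=0$. There is also a positive $C^\alpha$ field of the form $f(x)+g(t)$ with two such solutions.*

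By (3.3), the flow is unique and bi-Lipschitz, so its Jacobian is bounded above and below at each time. It therefore carries a density with bounded logarithm to a density with bounded logarithm: neither vacuum nor concentration forms in finite time.

Part (i) is a special case of the following version of the Cauchy–Lipschitz theorem.

**Theorem 3.2:** *Let $K\subset\mathbb R^d$ be compact and convex, let $\chi$ be a $K$-filter, and let $\alpha\in(1/2,1)$. If $v\in C^\alpha(\mathbb R^{1+d};K)$ and $\chi(D)\nabla_xv\in L^\infty$, then (3.3) holds for some $M$.*

## 4. Proofs of Main Results

Fix $t$, and let $\gamma$ be the characteristic of (2.1) with $\gamma(t)=x$. Followed backward, it meets the initial line or the inlet at a point $(t_0,x_0)$ with $t-t_0\le r$. We have $|w(t_0,x_0)|\le E(t)$ and

$$w(t,x)=w(t_0,x_0)+z(x),\qquad z(x)=-\int_{t_0}^t\partial_xv(\sigma,\gamma(\sigma))\,d\sigma. \tag{4.1}$$

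The variational equation gives

$$\frac{\partial\gamma(a)}{\partial x}=\exp\Big(-\int_a^t\partial_xv(\sigma,\gamma(\sigma))\,d\sigma\Big). \tag{4.2}$$

We begin with the lemma behind Theorems 2.1(i) and 3.2.

**Lemma 4.1:** *Let $K,\chi,\alpha$ be as in Theorem 3.2. Let $f\in C^\infty(\mathbb R^{1+d})$ be bounded together with all its derivatives. Let $\gamma$ be a $C^1$ curve whose derivative takes values in $K$ and is $\alpha$-Hölder with constant $L$. Then, for $T>0$ and $l=1,\dots,d$,*

$$\Big|\int_a^{a+T}\partial_{x_l}f(\sigma,\gamma(\sigma))\,d\sigma\Big|\le T\|\chi(D)\partial_{x_l}f\|_{L^\infty}+C\|f\|_{C^\alpha}\big(T^\alpha+LT^{2\alpha}\big),$$

*where $C=C(K,\chi,\alpha)$.*

**Proof:** By compactness and homogeneity, $|\tau+\eta\cdot\xi|\ge c(1+|\tau|+|\xi|)$ on the support of $1-\chi$, uniformly for $\eta\in K$. Hence

$$m_\eta(\tau,\xi)=\frac{(1-\chi(\tau,\xi))\,\xi_l}{\tau+\eta\cdot\xi}$$

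and $\nabla_\eta m_\eta$ are symbols of order zero, uniformly in $\eta$. That is, their derivatives of order $n$ in $(\tau,\xi)$ are bounded by $C_n(1+|\tau|+|\xi|)^{-n}$. Such multipliers are bounded on $C^\alpha$ for $0<\alpha<1$, with norm controlled by the $C_n$ [16, Chapter VI, Section 5]. Since $K$ is convex, the functions $F_\eta=m_\eta(D)f$ satisfy

$$\|F_\eta\|_{C^\alpha}\le C\|f\|_{C^\alpha},\qquad \|F_\eta-F_{\eta'}\|_{C^\alpha}\le C|\eta-\eta'|\,\|f\|_{C^\alpha}. \tag{4.3}$$

They are smooth, their gradients are bounded uniformly in $\eta$, and

$$(\partial_t+\eta\cdot\nabla_x)F_\eta=g:=(1-\chi(D))\partial_{x_l}f.$$

For $I=[\sigma_1,\sigma_2]$ put

$$\Xi(I)=F_{\dot\gamma(\sigma_1)}(\sigma_2,\gamma(\sigma_2))-F_{\dot\gamma(\sigma_1)}(\sigma_1,\gamma(\sigma_1)).$$

The chain rule gives $\Xi(I)=\int_Ig(\sigma,\gamma(\sigma))\,d\sigma+O(|I|^{1+\alpha})$. Let $\Xi_n$ be the sum of $\Xi$ over the partition of $[a,a+T]$ into $2^n$ equal intervals. Then $\Xi_n$ converges to the integral of $g$ along $\gamma$.

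By (4.3), $|\Xi_0|\le C\|f\|_{C^\alpha}T^\alpha$. Splitting $I$ at its midpoint $\sigma_*$ changes the sum by the increment of $F_{\dot\gamma(\sigma_*)}-F_{\dot\gamma(\sigma_1)}$ along $\gamma$ over $[\sigma_*,\sigma_2]$. By (4.3), this is at most $CL\|f\|_{C^\alpha}|I|^{2\alpha}$. Therefore

$$|\Xi_{n+1}-\Xi_n|\le CL\|f\|_{C^\alpha}T^{2\alpha}2^{n(1-2\alpha)}.$$

We sum over $n$ and add the integral of $\chi(D)\partial_{x_l}f$. ◁

**Proof of Theorem 2.1(i):** The derivative of a characteristic lies in $K$ and is $\alpha$-Hölder with constant $CR$. Apply Lemma 4.1 on $[t_0,t]$ to a space-time mollification of $v-v_s$. Mollification increases neither of the two norms in the lemma. Since $v\in C^1$, we can pass to the limit in the integral, and (2.3) follows from (4.1). ◁

We turn to Theorem 2.3. Changing the sign of $\phi_i$ where necessary, we may assume that $0<\lambda_-\le\lambda_i\le\lambda_+$ on $Q$. Introduce the $C^1$ differential form

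$$\omega=\sum_i\omega_i\,dy_i,\qquad \omega_i=\nu_i\,\partial_iV.$$

Since $\partial_i\nu_j=-\nu_j^2\,\partial_iV$, we have $\partial_i\omega_j-\partial_j\omega_i=\kappa_{ij}$. Along a characteristic, set $\Phi_i(\sigma)=\phi_i(\sigma,\gamma(\sigma))$ and $U_i=u_i\circ\Phi_i$. Then $\dot\Phi_i=\lambda_i(U)$, and so

$$\partial_xv(\sigma,\gamma(\sigma))=\sum_i\omega_i(U)\dot U_i,\qquad z(x)=-\int_{U|[t_0,t]}\omega. \tag{4.4}$$

For a Lipschitz map $\Sigma(a,a')$ from a triangle or a rectangle into $Q$, Stokes' theorem gives

$$\Big|\int_{\partial\Sigma}\omega\Big|\le C\sum_{i,j\text{ coupled}}\iint|\partial_a\Sigma_i|\,|\partial_{a'}\Sigma_j|\,da\,da', \tag{4.5}$$

where the sum is over ordered pairs.

**Proof of Theorem 2.3, (c) implies (a):** Fix $t$ and write $R=R(t)$. By (4.1), it suffices to prove $\|z\|_p\le C(R+R^2)$, and we may assume $R>0$. The maps $\Phi_i$ are uniformly bi-Lipschitz, so $[U_i]_{\beta_i,[t_0,t]}\le CR$ on every characteristic.

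*Step 1: A spanning surface.* On the triangle $t_0\le a\le a'\le t$ define

$$\Sigma(a,a')=\int_0^1U(a+\theta(a'-a))\,d\theta.$$

Its boundary consists of $U$ and the two sides $\Sigma(t_0,\cdot)$ and $\Sigma(\cdot,t)$. We have

$$\partial_{a'}\Sigma_j=\frac1{(a'-a)^2}\int_a^{a'}\big(U_j(a')-U_j(\sigma)\big)\,d\sigma. \tag{4.6}$$

For $\beta_j>0$, apply the Cauchy–Schwarz inequality in (4.6) and integrate first in $a<\sigma$. This gives

$$\iint(a'-a)^{1-2\beta_j}|\partial_{a'}\Sigma_j|^2\,da\,da'\le[U_j]^2_{\beta_j,[t_0,t]}.$$

The same bound holds for $\partial_a\Sigma_j$. For a coupled pair both exponents are positive, and $(a'-a)^{1-\beta_i-\beta_j}\ge r^{1-\beta_i-\beta_j}$. A second use of the Cauchy–Schwarz inequality shows that the right-hand side of (4.5) is at most $CR^2$.

*Step 2: The two sides.* Call a set $S$ of indices *free* if it contains no coupled pair. For such a set, write $y=(y_S,y')$ and put

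$$P(y)=\sum_{i\in S}y_i\int_0^1\omega_i(\theta y_S,y')\,d\theta.$$

Then $P\in C^1(Q)$ and $\partial_iP=\omega_i$ for $i\in S$. Thus $\omega-dP$ involves only the $dy_j$ with $j\notin S$. The integral of $\omega$ over a side is therefore bounded by $CR$ plus $C$ times the total variations of the components $\Sigma_j$, $j\notin S$, along that side.

For $\zeta\in J_j$ define

$$H_j(\zeta)=\iint_{J_j^2}\frac{g_j}{s}\,d\zeta_1d\zeta_2,\qquad g_j=\frac{|u_j(\zeta_1)-u_j(\zeta_2)|}{|\zeta_1-\zeta_2|},\qquad s=|\zeta_1-\zeta|+|\zeta_2-\zeta|.$$

In (4.6) with $a=t_0$, substitute $\zeta_1=\Phi_j(a')$ and $\zeta_2=\Phi_j(\sigma)$, and take $\zeta=\Phi_j(t_0)$. Both $|\zeta_1-\zeta_2|$ and $s$ are at most $2\lambda_+(a'-t_0)$. Hence the variation of $\Sigma_j(t_0,\cdot)$ is at most $CH_j(\Phi_j(t_0))$. The other side is symmetric. For any free sets $S_0,S_1$ we obtain

$$|z(x)|\le C(R+R^2)+C\sum_{j\notin S_0}H_j(\phi_j(t_0,x_0))+C\sum_{j\notin S_1}H_j(\phi_j(t,x)). \tag{4.7}$$

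*Step 3: Bounds on $H_j$.* If $\beta_j>1/2$, then $|\zeta_1-\zeta_2|\le s$ gives

$$H_j(\zeta)\le[u_j]_{\beta_j,J_j}\Big(\iint s^{2\beta_j-3}\Big)^{1/2}\le CR. \tag{4.8}$$

For $p=\infty$, the set $S_0=S_1=\{i:\beta_i\le1/2\}$ is free, so (4.7) and (4.8) prove (a).

If $\beta_j=1/2$, we use the standard proof of Trudinger's inequality [17, Section 7.8]. For $q\ge2$, Hölder's inequality gives

$$H_j(\zeta)\le\Big(\iint g_j^2s^{-1/2}\Big)^{1/q}\Big(\iint g_j^2\Big)^{1/2-1/q}\Big(\iint s^{-2+1/q}\Big)^{1/2}.$$

Here $\iint g_j^2\le R^2$, $\iint s^{-2+1/q}\le Cq$ and $\int_{J_j}s^{-1/2}d\zeta\le C$. Hence

$$\|H_j\|_{L^q(J_j)}\le C\sqrt q\,R. \tag{4.9}$$

*Step 4: The case $p<\infty$.* An index with $\beta_i<1/2$ is not coupled to any index with $\beta_j\le1/2$, and waves of equal speed are not coupled. So the sets

$$S=\{i:\beta_i<\tfrac12\}\cup\{i:\beta_i=\tfrac12,\ \xi_i=0\},\qquad S'=\{i:\beta_i<\tfrac12\}\cup\{i:\beta_i=\tfrac12,\ \tau_i=0\}$$

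are free. In (4.7) take $S_1=S$. Take $S_0=S$ if $t_0=0$ and $S_0=S'$ if $t_0>0$.

Label the entry point by $\ell(x)=x_0-t_0$. It lies in $\Lambda=[-t,1]$ if $t<r$, and in $\Lambda=[-t,r-t]$ otherwise. The value $\phi_j(t_0,x_0)$ is $\xi_j\ell$ for $\ell\ge0$ and $-\tau_j\ell$ for $\ell<0$. By the choice of $S_0$ and $S_1$, each $H_j$ with $\beta_j=1/2$ that remains in (4.7) is evaluated at a non-constant affine function of $\ell$ or of $x$. Thus (4.7)–(4.9) give

$$|z(x)|\le C(R+R^2)+G_0(\ell(x))+G_1(x),\qquad \|G_0\|_{L^q(\Lambda)}+\|G_1\|_q\le C\sqrt q\,R, \tag{4.10}$$

with $G_0,G_1\ge0$. Expanding the exponential yields $\int\exp(cG_i^2/R^2)\le C$, and hence $\int e^{3G_i}\le Ce^{CR^2}$.

By (4.2), $\ell'=e^z$ where $x_0>0$, and $\ell'=e^z/v(t_0,0)$ where $t_0>0$. Consequently,

$$\int_0^1F(\ell(x))\,e^{z(x)}dx\le C\int_\Lambda F\qquad\text{for all }F\ge0. \tag{4.11}$$

Write $|z|\le\frac12z+\frac32|z|$ and use (4.10) on the last term. The Cauchy–Schwarz inequality and (4.11) give

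$$\int_0^1e^{|z|}\le e^{C(R+R^2)}\Big(\int_0^1e^{3G_0(\ell)}e^z\Big)^{1/2}\Big(\int_0^1e^{3G_1}\Big)^{1/2}\le e^A,\qquad A=C(1+R^2).$$

Since $(|z|-A)_+^p\le Ce^{|z|-A}$, we get $\|z\|_p\le A+C$. This settles the case $R\ge1$. For $R\le1$, we have

$$\int_0^1G_0(\ell)^p\le\Big(\int_0^1G_0(\ell)^{2p}e^z\Big)^{1/2}\Big(\int_0^1e^{-z}\Big)^{1/2}\le CR^p,$$

and (4.10) gives $\|z\|_p\le CR$. ◁

All our counterexamples come from one construction. Suppose that the waves $1$ and $2$ are coupled. After exchanging them if necessary, we have $\kappa_{12}\ge\kappa>0$ on a closed disc $B\subset Q$, with center $\bar y$, parallel to the first two axes. We abbreviate $(y_1,y_2,0,\dots,0)$ by $(y_1,y_2)$.

Given a continuous curve $U:\mathbb R\to B$ and a primitive $\gamma_*$ of $V(U)$, define

$$\Phi_i(\sigma)=\phi_i(\sigma,\gamma_*(\sigma)),\qquad u_i=U_i\circ\Phi_i^{-1}. \tag{4.12}$$

The velocity (2.4) is then defined on all of $\mathbb R^2$. It has $\gamma_*$ as a characteristic, and along $\gamma_*$ the waves trace the prescribed curve $U$. Since $\lambda_-\le\dot\Phi_i\le\lambda_+$, the Lipschitz, Hölder and fractional Sobolev seminorms of $u_i$ and $U_i$ are comparable. The next lemma describes the nearby characteristics.

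**Lemma 4.2:** *For every $L>0$ there is $\delta\in(0,1/3)$ with the following property. Let $k>0$ and $\varepsilon_1,\varepsilon_2\in(0,\delta)$. Suppose that*

$$U(\sigma)=y^*+(\varepsilon_1\cos k\sigma,\ \varepsilon_2\sin k\sigma)\qquad\text{on }[t_1,t_2],$$

*where the whole ellipse lies in $B$. Suppose that, on the tube $\{t_1\le\sigma\le t_2,\ |x-\gamma_*(\sigma)|\le1/k\}$, the profiles (4.12) are piecewise $C^1$ with $|u_i'(\phi_i)|\le L\varepsilon_ik$ for $i=1,2$. Put $\mu=\kappa\varepsilon_1\varepsilon_2k/4$. Then every characteristic with $|\gamma(t_2)-\gamma_*(t_2)|\le\delta/k$ satisfies, for $a\in[t_1,t_2]$,*

$$\int_a^{t_2}\partial_xv(\sigma,\gamma(\sigma))\,d\sigma\ge\mu(t_2-a)-1,\qquad |\gamma(a)-\gamma_*(a)|\le\frac\delta k\,e^{1-\mu(t_2-a)}.$$

**Proof:** In the tube, $v$ is Lipschitz, and characteristics cross the finitely many lines of discontinuity of $\partial_xv$ transversally. Hence (4.2) and (4.4) remain valid.

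By Green's theorem, each full turn of $U$ contributes at least $\pi\kappa\varepsilon_1\varepsilon_2$ to the integral of $\omega$. Thus

$$\int_{U|[a,t_2]}\omega\ge2\mu(t_2-a)-C\delta.$$

Suppose that $|\gamma-\gamma_*|\le3\delta/k$ on $[a,t_2]$, and let $\tilde U$ be the curve traced by the waves along $\gamma$. For $i=1,2$ we have $|\tilde U_i-U_i|\le C\delta\varepsilon_i$, and the derivatives of $U_i$ and $\tilde U_i$ are bounded by $C\varepsilon_ik$, where $C$ depends on $L$. Applying (4.5) to $\Sigma(\sigma,\theta)=(1-\theta)U(\sigma)+\theta\tilde U(\sigma)$ gives

$$\Big|\int_{\tilde U|[a,t_2]}\omega-\int_{U|[a,t_2]}\omega\Big|\le C\delta+C\delta\,\varepsilon_1\varepsilon_2k\,(t_2-a).$$

For small $\delta$, the first claimed inequality follows under this supposition.

Let $a_*\ge t_1$ be the smallest time such that all the characteristics in the statement stay within $3\delta/k$ of $\gamma_*$ on $[a_*,t_2]$. The first inequality holds for all of them when $a\ge a_*$. Integrating (4.2) with respect to the final position gives the second one for $a\ge a_*$. Their distance from $\gamma_*$ at time $a_*$ is therefore at most $e\delta/k<3\delta/k$, which forces $a_*=t_1$. ◁

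**Proof of Theorem 2.3, remaining assertions:** Clearly (a) implies (b). It remains to prove the last assertion, which shows that (b) implies (c). We take $b=0$ and $t=r$, so that $w[r]=z$ for every compatible $\rho_0$.

*Case 1: A coupled pair has $\beta_1+\beta_2<1$.* Use (4.12) with $U=\bar y+(\varepsilon_1\cos k\sigma,\varepsilon_2\sin k\sigma)$ on $\mathbb R$. For small $\varepsilon_1,\varepsilon_2$, Lemma 4.2 applies on every time interval, with $L=1/\lambda_-$. The profile $u_2$ is periodic, with period $\Pi=\int_0^{2\pi/k}\lambda_2(U)\,d\sigma$ comparable to $1/k$.

Coupled waves have different speeds, so $W=\tau_1\xi_2-\tau_2\xi_1\ne0$. Translation by $(\bar t,\bar x)=(\Pi/W)(-\xi_1,\tau_1)$ preserves $\phi_1$ and adds $\Pi$ to $\phi_2$. It therefore preserves $v$, and the conclusion of Lemma 4.2 also holds around each characteristic

$$\gamma_n(\sigma)=\gamma_*(\sigma-n\bar t)+n\bar x,\qquad n\in\mathbb Z.$$

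By the mean value theorem, $\gamma_{n+1}(r)-\gamma_n(r)=(\Pi/W)\lambda_1(U(\sigma_n))$ for some $\sigma_n$. These gaps have a fixed sign and are comparable to $1/k$. For large $k$, the points of $[1/2,1]$ within $\delta/k$ of some $\gamma_n(r)$ thus form a set of measure at least $c$. For these points $r-t_0\ge1/(2v_+)$, and Lemma 4.2 gives

$$\|w[r]\|_1\ge c\,\varepsilon_1\varepsilon_2k-C. \tag{4.13}$$

On the other hand, $|u_i(\zeta_1)-u_i(\zeta_2)|\le C\varepsilon_i\min(1,k|\zeta_1-\zeta_2|)$, so $[u_i]_{\beta_i,J_i}\le C\varepsilon_ik^{\beta_i}$. Choose $\varepsilon_i=k^{-\beta_i-\theta}$ with $0<2\theta<1-\beta_1-\beta_2$. As $k\to\infty$, the inputs converge to $\bar y$ and $\|w[r]\|_p\ge\|w[r]\|_1\to\infty$.

When $\beta_1+\beta_2=1$, the choice $\varepsilon_i=Ak^{-\beta_i}$ with large $k$ gives $R(r)\le C(1+A)$ and $\|w[r]\|_1\ge cA^2-C$. This proves Remark 2.4(d).

*Case 2: $p=\infty$ and a coupled pair has $\beta_1=\beta_2=1/2$.* Point evaluation is unbounded on $H^{1/2}(\mathbb R)$. Hence there are smooth functions $\Theta_n$, supported in $|\sigma-r|<1/v_+$, with $\Theta_n(r)=2\pi n$ and $[\Theta_n]_{1/2,\mathbb R}\le1$. For large $n$, use (4.12) with

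$$U=\bar y+n^{-1/4}(\cos\Theta_n,\sin\Theta_n),\qquad \gamma_*(r)=1.$$

The inputs converge to $\bar y$. Since $t_0\le r-1/v_+$, the curve $U|[t_0,r]$ makes $n$ net turns. By (4.4) and Green's theorem, $|w(r,1)|\ge\pi\kappa\sqrt n$. ◁

**Proof of Theorem 2.1(ii):** Take $\phi_1=x$, $\phi_2=t$ and $V=v_s+\theta(y_1+y_2)$, with $\theta>0$ so small that $V(Q)\subset K$. Then $\kappa_{12}=\theta^2/V^2$, and $B$ can be the unit disc. Fix $\varepsilon_0\in(0,1/2)$ and put

$$Z^k(\sigma)=\varepsilon_0k^{-1/2}(\cos k\sigma,\sin k\sigma).$$

Let $U$ be a smooth curve in the interior of $B$. As $k\to\infty$, uniformly for $a\in[0,r]$,

$$\int_{(U+Z^k)|[a,r]}\omega\ \longrightarrow\ \int_{U|[a,r]}\omega+\frac{\varepsilon_0^2}2\int_a^r\kappa_{12}(U)\,d\sigma. \tag{4.14}$$

Indeed, by Taylor's formula the integrand on the left is

$$\sum_j\omega_j(U)\dot U_j+\sum_j\omega_j(U)\dot Z^k_j+\sum_{i,j}\partial_i\omega_j(U)Z^k_i\dot Z^k_j+O(k^{-1/2}).$$

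The integral of the second sum tends to zero, by integration by parts. In the third sum, $Z^k_1\dot Z^k_2$ and $Z^k_2\dot Z^k_1$ have means $\varepsilon_0^2/2$ and $-\varepsilon_0^2/2$, and the other two products have mean zero. This proves (4.14).

Using (4.14) with error at most $2^{-n}$ at step $n$, choose $k_1\ge1$ and $k_{n+1}\ge4k_n$ so that $U^n=Z^{k_1}+\dots+Z^{k_n}$ satisfies

$$\int_{U^n|[a,r]}\omega\ge\tfrac12\,n\kappa\varepsilon_0^2(r-a)-1,\qquad a\in[0,r].$$

We have $|U^n|\le2\varepsilon_0$ and

$$|U^n(\sigma)-U^n(\sigma')|\le\varepsilon_0\sum_lk_l^{-1/2}\min(2,k_l|\sigma-\sigma'|)\le C\varepsilon_0|\sigma-\sigma'|^{1/2}.$$

Apply (4.12) to $U^n$ with $\gamma_*(r)=1$. The resulting velocities $v_n=v_s+f_n(x)+g_n(t)$ satisfy $\|v_n-v_s\|_{C^{1/2}}\le C\varepsilon_0$. Since $r-t_0\ge1/v_+$, (4.4) gives $|w_n(r,1)|\to\infty$.

Finally, $\chi(D)\partial_xv_n$ is obtained from $f_n$ by the smooth, compactly supported multiplier $i\xi\chi(0,\xi)$. It is therefore bounded by $C\varepsilon_0$. A small $\varepsilon_0$ gives the claim. ◁

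**Proof of Theorem 3.2:** Let $\gamma_1,\gamma_2$ solve (3.2), put $Y=\gamma_1-\gamma_2$, and let $v_n$ be space-time mollifications of $v$. Then

$$v_n(t,\gamma_1(t))-v_n(t,\gamma_2(t))=\dot A_n(t)Y(t),\qquad A_n(t)=\int_0^1\!\!\int_0^t\nabla_xv_n\big(\sigma,\gamma_2(\sigma)+\theta Y(\sigma)\big)\,d\sigma\,d\theta.$$

By convexity, the curves $\gamma_2+\theta Y$ have derivatives in $K$, and these derivatives are uniformly $\alpha$-Hölder. Lemma 4.1 gives

$$|A_n(a')-A_n(a)|\le M_0|a'-a|^\alpha\qquad\text{for }|a'-a|\le1,$$

with $M_0$ independent of $n$, $\gamma_1$ and $\gamma_2$.

Let $I$ be a compact interval of length $T\le1$, and let $L$ be the $\alpha$-Hölder seminorm of $Y$ on $I$. It is finite because $Y\in C^1$. For $a<a'$ in $I$, Young's inequality for integrals [10], valid since $2\alpha>1$, states that

$$\Big|\int_a^{a'}\dot A_nY\,d\sigma-\big(A_n(a')-A_n(a)\big)Y(a)\Big|\le C_\alpha M_0L\,(a'-a)^{2\alpha}.$$

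The integral converges to $Y(a')-Y(a)$ as $n\to\infty$. Hence

$$L\le M_0\max_I|Y|+C_\alpha M_0T^\alpha L.$$

Fix $T$ so that $C_\alpha M_0T^\alpha\le1/2$ and $M_0T^\alpha\le1/4$. Then

$$\max_I|Y|-\min_I|Y|\le LT^\alpha\le\tfrac12\max_I|Y|.$$

So $\max_I|Y|\le2\min_I|Y|$ on every interval of length $T$. Iteration gives (3.3) with $M=(\ln2)/T$. ◁

**Proof of Theorem 3.1:** (i) Let $K$ be the closed ball of radius $\sup|v|$ about the origin. The Fourier transform $\hat v$ is supported in the cone $|\tau|=c_0|\xi|$, which meets $\Gamma_K$ only at the origin. Let $\chi_0$ be an even smooth cutoff on the unit sphere, equal to $1$ near $\Gamma_K$ and to $0$ near that cone, extended homogeneously. Let $\chi_1$ be an even smooth cutoff supported in the unit ball and equal to $1$ near the origin.

Then $\chi=\chi_1+(1-\chi_1)\chi_0$ is a $K$-filter, and $\chi\hat v=\chi_1\hat v$. Thus $\chi(D)\nabla_xv$ is the convolution of the bounded function $v$ with a Schwartz function, and Theorem 3.2 applies.

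(ii) Take $V=v_s+\theta(y_1+y_2)$ with $0<v_s<c_0$ and small $\theta>0$, and take $\phi_1=t-x/c_0$, $\phi_2=t+x/c_0$. Every velocity (2.4) with continuous profiles is then a positive subsonic solution of (3.1). The waves are coupled, since

$$\kappa_{12}=\theta^2\big((c_0-V)^{-2}-(c_0+V)^{-2}\big)>0.$$

The argument below also applies to $\phi_1=x$, $\phi_2=t$, which gives the last assertion of the theorem. In both cases let $B$ be the unit disc.

Fix an integer $m$ with $m(1-2\alpha)>1$, so that $m\ge2$. Put

$$k_n=2\pi\,2^{mn},\qquad \varepsilon_n=k_n^{-\alpha},\qquad I_n=[2^{-n},2^{1-n}].$$

For a large $n_0$ and all $n\ge n_0$, define $U=\varepsilon_n(\cos k_n\sigma-1,\ \sin k_n\sigma)$ on $I_n$. Set $U=0$ elsewhere. The curve vanishes at the endpoints of each $I_n$ and has $\alpha$-Hölder seminorm at most $2$ on each $I_n$. Hence $U\in C^\alpha$, and (4.12) with $\gamma_*(0)=0$ gives a velocity $v\in C^\alpha$.

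In the tube of half-width $1/k_n$ over $I_n$ we have

$$|\Phi_i^{-1}(\phi_i(\sigma,x))-\sigma|\le C/k_n<2^{-n-1}.$$

So only the values of $U$ on $I_{n+1}\cup I_n\cup I_{n-1}$ matter there, and $|u_i'|\le L\varepsilon_nk_n$ with $L=2^m/\lambda_-$. By Lemma 4.2, a characteristic within $\delta/k_n$ of $\gamma_*$ at time $2^{1-n}$ is within

$$\frac{\delta}{k_n}\exp\Big(1-\frac\kappa4\,k_n^{1-2\alpha}\,2^{-n}\Big)$$

of $\gamma_*$ at time $2^{-n}$. Since $k_n^{1-2\alpha}2^{-n}\to\infty$, this is at most $\delta/k_{n+1}$ for all $n\ge n_0$, provided that $n_0$ is large.

Start a characteristic at distance $\delta/k_{n_0}$ from $\gamma_*$ at time $2^{1-n_0}$, and follow it backward. By induction, and since its speed is bounded, it converges to $\gamma_*(0)=0$ as $\sigma\to0^+$. As $v$ is continuous, it is a second solution of (3.2) through the origin. ◁

## 5. Concluding Remarks

The regularity that the continuity equation demands of its velocity input depends on how the disturbances travel. Uncoupled non-resonant waves require no derivative, coupled non-resonant waves require one derivative shared between each pair, and resonant waves require a full derivative.

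We have not decided whether trajectories are unique at the exponent $\alpha=1/2$ in Theorem 3.1. Our constants depend on the range of the velocity and on the distance from resonance, and we have not optimized this dependence. It would also be useful to extend Theorem 2.3 to nonlinear waves with shocks, where the mechanism studied here and that of [6] are both present.
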